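# A Short Proof of the Bayes Regret Bound for Multi-Task Hierarchical Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

In a hierarchical Bayesian bandit, an agent plays $m$ tasks whose parameters share an unknown mean, for at most $n$ rounds each. For the Gaussian linear model, Guan and Xiong (NeurIPS 2024) proved that hierarchical Thompson sampling (HierTS) has Bayes regret $O(m\sqrt{n\log n})$, with explicit constants that separate the cost of the tasks from the cost of the shared mean. We give a short, self-contained proof of their theorem. The covariance matrix of the rewards is a multiple of the identity plus two matrices of bounded rank. One elementary lemma bounds the prediction error that such a matrix adds. Two applications of this lemma and one of the Cauchy–Schwarz inequality give the theorem, with no formula for any posterior. The proof also removes a multiplicative condition number from the bound, and it recovers the logarithmic regret bound for hierarchical BayesUCB.

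## 1 Introduction

In a stochastic bandit, an agent learns which action is best from the noisy rewards of the actions it tries. Its regret is the reward it loses by not knowing the best action from the start. When several related tasks must be solved, the rewards from one task carry information about the others. The hierarchical Bayesian model [2, 5] expresses this by drawing all task parameters around a common unknown hyper-parameter.

Hong et al. [5] introduced HierTS for this model. The main theorem of Guan and Xiong [3, Thm 5.1] sharpens their regret bound by a factor $\sqrt{\log(mn)}$. The difficult part is to bound the sum of posterior variances without charging the width of the hyper-prior once for every task. Both papers do this by computing the task posterior and the hyper-posterior, and then following the matrix updates of each in a separate potential argument. We work instead with the prior covariance matrix of the rewards, in which the two levels of the hierarchy simply add.

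This paper makes three contributions. **(1)** We prove [3, Thm 5.1] under its original assumptions, using only Gaussian conditioning and elementary linear algebra. **(2)** The proof gives a smaller constant: the factor $\kappa(\Sigma_0)\ge 1$ in the hyper-parameter term becomes $1/2$. **(3)** The variance bound holds along every trajectory of every algorithm, so it also yields the gap-dependent bound [3, Thm 5.2].

## 2 Related Work

**Bayes Regret Bounds for Single-Task Linear Bandit.** Russo and Van Roy [8] based the Bayesian analysis of Thompson sampling on the fact that the chosen and optimal actions have the same conditional law. Kalkanli and Özgür [6] obtained regret $O(d\sqrt{n\log n})$ by a moment inequality that reduces regret to posterior variance. Hamidi and Bayati [4] extended this beyond Gaussian models. We use the same reduction, and derive it from the Cauchy–Schwarz inequality in the posterior norm. That inequality also appears in [5, 11], where it is followed by a tail bound.

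**Bayes Regret Bounds for Multi-Task Linear Bandit.** Basu et al. [2] separated the costs of the tasks and the hyper-parameter by the chain rule for mutual information, for finite action sets and with forced exploration. Hong et al. [5] separated them by the law of total variance. The closest work is [3], which refines the argument of [5]. Our two-term decomposition is a form of the one in these papers. We also borrow from [3, Prop A.1] the device of replacing the noise variance by the larger constant $c_1$ in the analysis.

**Kernel Matrices in Bandit Problems.** Bounding posterior variances by the log-determinant of a kernel matrix is standard for Gaussian process bandits [9]. Krause and Ong [7] bounded the information gain of a sum of kernels. Wan et al. [10] expressed a multi-task posterior through a shared kernel plus a within-task kernel. Our Lemma A.1 is the argument of [9] with an arbitrary base covariance in place of white noise. This form allows each summand of the kernel to have its own constant.

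## 3 Problem Setting

For a positive semi-definite matrix $M$, let $\lambda_1(M)$ be its largest eigenvalue and write $\|x\|_M^2=x^\top Mx$. If $M\succ0$, let $\kappa(M)$ be its condition number. The action set $\mathcal A\subset\mathbb R^d$ is compact, and $\|a\|\le B$ for all $a\in\mathcal A$.

**Multi-Task Gaussian Linear Bandit.** The hyper-parameter is $\mu_*\sim\mathcal N(\mu_q,\Sigma_q)$. Given $\mu_*$, the task parameters $\theta_1,\dots,\theta_m$ are i.i.d. $\mathcal N(\mu_*,\Sigma_0)$. In round $t$, the agent is given one task $s_t$, takes an action $A_t\in\mathcal A$, and observes
$$Y_t=A_t^\top\theta_{s_t}+\eta_t,$$
where $\eta_t\sim\mathcal N(0,\sigma^2)$ is independent noise. Tasks and actions may depend on past observations and on independent randomness. Each task occurs at most $n$ times. The agent knows $\mu_q$, $\sigma>0$, $\Sigma_q\succeq0$ and $\Sigma_0\succ0$. The bound in [3] also requires $\Sigma_0\succ0$, since it contains $\Sigma_0^{-1}$.

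**Multi-Task Bayes Regret.** Let $A_t^*=\arg\max_{a\in\mathcal A}a^\top\theta_{s_t}$. All ties are broken by a fixed measurable rule. The Bayes regret is
$$\mathcal{BR}(m,n)=\mathbb E\sum_t\Delta_t,\qquad \Delta_t=(A_t^*-A_t)^\top\theta_{s_t}.$$
Since $\Delta_t\ge0$, running the algorithm for extra rounds cannot reduce the regret. We therefore assume that every task occurs exactly $n$ times, and set $T=mn$.

## 4 Algorithm

Let $H_t$ consist of the past triples $(s_j,A_j,Y_j)_{j<t}$ and the current task $s_t$. By Bayes' rule, the posterior density of $(\theta_1,\dots,\theta_m)$ is proportional to its nondegenerate Gaussian prior density times
$$\prod_{j<t}\exp\big(-(Y_j-A_j^\top\theta_{s_j})^2/(2\sigma^2)\big).$$
The rules that select tasks and actions do not involve the parameters, so they cancel. Thus *the posterior is the same as if the tasks and actions had been fixed in advance*. In particular,
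$$\theta_{s_t}\mid H_t\sim\mathcal N(\hat\mu_t,\hat\Sigma_t),\qquad 0\prec\hat\Sigma_t\preceq\Sigma_0+\Sigma_q,$$
and $\hat\Sigma_t$ is a function of the tasks and actions in $H_t$ alone.

**Hierarchical Thompson Sampling.** HierTS samples the hyper-parameter from its posterior, and then samples the task parameter given that value and $H_t$. Together these steps produce a fresh draw $\tilde\theta_t\sim\mathcal N(\hat\mu_t,\hat\Sigma_t)$. The action is $A_t=\arg\max_{a\in\mathcal A}a^\top\tilde\theta_t$. Hence, given $H_t$, the action $A_t$ is independent of $\theta_{s_t}$ and has the same law as $A_t^*$.

**Hierarchical BayesUCB.** For $\delta\in(0,1)$, HierBayesUCB [3] plays a maximizer of $U_t(a)=a^\top\hat\mu_t+\sqrt{2\log(1/\delta)}\,\|a\|_{\hat\Sigma_t}$.

## 5 Bayes Regret Bounds

Define $c_1=\sigma^2+B^2\lambda_1(\Sigma_0)$, $\;c_2'=c_1+\tfrac12B^2\lambda_1(\Sigma_q)$, and
$$\Gamma=mc_1\log\Big(1+\frac nd\Big)+c_2'\log\Big(1+\frac{m\operatorname{Tr}(\Sigma_q\Sigma_0^{-1})}{d}\Big).$$
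Both theorems below rest on the posterior variance bound $\sum_t\|A_t\|^2_{\hat\Sigma_t}\le2d\,\Gamma$, which is Proposition A.1.

### 5.1 Regret Bound for HierTS in the Sequential Bandit Setting

**Theorem 5.1** *(Sequential Regret of HierTS) In the setting of Section 3, HierTS satisfies*
$$\mathcal{BR}(m,n)\le d\sqrt{2mn}\,\sqrt{mc_1\log\Big(1+\frac nd\Big)+c_2'\log\Big(1+\frac{m\operatorname{Tr}(\Sigma_q\Sigma_0^{-1})}{d}\Big)}.$$

The first term under the root is the cost of the $m$ tasks, and it does not depend on $\Sigma_q$. The second is the cost of the hyper-parameter, and it is logarithmic in $m$. The complete proof is in Appendix A.

**Remark 5.1** *(Comparison with the Original Statement)* The bound in [3, Thm 5.1] is the same expression with $c_2=c_1+\kappa(\Sigma_0)B^2\lambda_1(\Sigma_q)$ in place of $c_2'$. Since $c_2'\le c_2$, Theorem 5.1 implies it for all values of the parameters.

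### 5.2 Regret Bound for HierBayesUCB in the Sequential Bandit Setting

For finite $\mathcal A$, let $\Delta_{\min}$ be the smallest gap in mean reward, over all tasks, between the optimal action and any other action. Set $\Delta_{\min}^\epsilon=\max\{\epsilon,\Delta_{\min}\}$.

**Theorem 5.2** *(Sequential Regret of HierBayesUCB) If $\mathcal A$ is finite, then for all $\epsilon>0$ and $\delta\in(0,1)$, HierBayesUCB satisfies*
$$\mathcal{BR}(m,n)\le mn\Big[\epsilon+2B\delta|\mathcal A|\sqrt{\lambda_1(\Sigma_0+\Sigma_q)}\Big]+\mathbb E\Big[\frac{16d\log(1/\delta)}{\Delta_{\min}^\epsilon}\Big]\Gamma .$$

This implies [3, Thm 5.2], which has $c_2$ in place of $c_2'$ and a coefficient of at least $4\sqrt d$ in place of the $2$ in the first bracket. The proof is in Appendix B and is not needed for Theorem 5.1.

### 5.3 Technical Simplifications

Table 1 compares the two proofs of Theorem 5.1. The savings have two main sources.

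**(1)** Both levels of the hierarchy perform the same operation on the covariance of the rewards: each adds a positive semi-definite matrix of bounded rank. One lemma therefore handles both, and no posterior has to be computed or updated.

**(2)** A potential argument needs a uniform bound on its summands. For the hyper-parameter term, [3] bounds a product of five noncommuting matrices, which is where $\kappa(\Sigma_0)$ enters. Here it is enough that a prediction variance is at most the prior variance.

Table 1: Ingredients of the two proofs. Labels in the middle column refer to [3].

| Step | Proof in [3] | This proof |
|---|---|---|
| Splitting the variance | Closed forms of three posteriors (Section 4.2, Lemma B.1) | Covariances of independent terms add |
| Task term | Auxiliary matrix recursion and a potential argument | Lemma A.1 with rank $md$ |
| Hyper-parameter term | Woodbury and Sherman–Morrison identities (Eq. (5)), and a second potential argument | The same lemma with rank $d$ |
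| Bound on each summand | Eigenvalue lemma proved by simultaneous diagonalization | A diagonal entry |
| From variance to regret | Moment inequality quoted from [6] | Cauchy–Schwarz |

## 6 Conclusions

The sequential regret bound for HierTS follows from one inequality about adding a matrix of bounded rank to a covariance matrix, used once for each level of the hierarchy. The argument improves the constant of [3] and also covers HierBayesUCB. The concurrent and semi-bandit extensions in [3] are separate results and are not treated here.

# APPENDIX

## A Proofs for Regret Bound of HierTS

For a $T\times T$ matrix $C\succ0$, define
$$p_t(C)=\min\{z^\top Cz:\ z_t=1,\ z_j=0\text{ for }j>t\}.\tag{1}$$
If $C$ is the Gram matrix of $T$ vectors, then $p_t(C)$ is the squared distance from the $t$-th vector to the span of the earlier ones. Hence $\prod_tp_t(C)=\det C$, by Gram–Schmidt. In particular, if $C$ is the covariance of a Gaussian vector $Y$, then $p_t(C)$ is the least-squares prediction error $\operatorname{Var}(Y_t\mid Y_1,\dots,Y_{t-1})$.

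**Lemma A.1** *Let $C\succ0$, and let $K\succeq0$ have rank at most $r$, where $r$ is a positive integer. If every diagonal entry of $C+K$ is at most $c$, then*
$$\sum_{t=1}^T\big[p_t(C+K)-p_t(C)\big]\le c\,r\log\Big(1+\frac{\operatorname{Tr}(C^{-1}K)}{r}\Big).$$

***Proof.*** Put $x_t=p_t(C+K)$ and $y_t=p_t(C)$. By (1), $0<y_t\le x_t\le c$. Since $1-1/v\le\log v$ for $v>0$, we have $x_t-y_t\le x_t\log(x_t/y_t)\le c\log(x_t/y_t)$. Summing gives
$$\sum_t(x_t-y_t)\le c\log\frac{\det(C+K)}{\det C}=c\log\det\big(I+C^{-1/2}KC^{-1/2}\big).$$
The matrix $C^{-1/2}KC^{-1/2}\succeq0$ has at most $r$ nonzero eigenvalues, and their sum is $\operatorname{Tr}(C^{-1}K)$. By the AM–GM inequality, the last determinant is at most $(1+\operatorname{Tr}(C^{-1}K)/r)^r$. $\square$

**Proposition A.1** *Along every trajectory of any algorithm, $\sum_{t=1}^T\|A_t\|_{\hat\Sigma_t}^2\le2d\,\Gamma$.*

***Proof.*** Fix the realized tasks and actions. By Section 4, we may compute every $\hat\Sigma_t$ in the experiment where these are deterministic. Let $X$ be the $T\times d$ matrix with rows $A_t^\top$, and let $X_s$ consist of the rows that belong to task $s$. In this experiment, the rewards
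$$Y_t=\eta_t+A_t^\top(\theta_{s_t}-\mu_*)+A_t^\top\mu_*$$
form a sum of three independent Gaussian vectors, with total covariance $\sigma^2I+K_0+K_q$. Here $K_q=X\Sigma_qX^\top$, and $K_0$ is block diagonal with blocks $X_s\Sigma_0X_s^\top$ when its indices are grouped by task. Set
$$C_0=c_1I,\qquad C_1=C_0+K_0,\qquad C_2=C_1+K_q.$$

The variance of $Y_t$ given the earlier rewards is $\sigma^2+\|A_t\|^2_{\hat\Sigma_t}$. Every $z$ in (1) has $\|z\|\ge1$, so adding $(c_1-\sigma^2)I$ to a matrix raises $p_t$ by at least $c_1-\sigma^2$. As $p_t(C_0)=c_1$, we obtain
$$\begin{aligned}\|A_t\|^2_{\hat\Sigma_t}&=p_t(\sigma^2I+K_0+K_q)-\sigma^2\;\le\;p_t(C_2)-c_1\\&=\big[p_t(C_1)-p_t(C_0)\big]+\big[p_t(C_2)-p_t(C_1)\big].\end{aligned}$$

**(1) Bounding the task term.** The matrix $K_0$ has rank at most $md$ and diagonal entries at most $B^2\lambda_1(\Sigma_0)\le c_1$. So the diagonal entries of $C_1$ are at most $2c_1$, and $\operatorname{Tr}(C_0^{-1}K_0)\le mn$. Lemma A.1 gives
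$$\sum_t\big[p_t(C_1)-p_t(C_0)\big]\le2c_1md\log\Big(1+\frac nd\Big).$$

**(2) Bounding the hyper-parameter term.** The matrix $K_q$ has rank at most $d$, and the diagonal entries of $C_2$ are at most $2c_1+B^2\lambda_1(\Sigma_q)=2c_2'$. Put $W_s=X_s\Sigma_0^{1/2}$. The block structure of $C_1$ gives
$$X^\top C_1^{-1}X=\sum_{s=1}^m\Sigma_0^{-1/2}\Big[W_s^\top(c_1I+W_sW_s^\top)^{-1}W_s\Big]\Sigma_0^{-1/2}\preceq m\Sigma_0^{-1},$$
because each nonzero eigenvalue of the bracket equals $w^2/(c_1+w^2)\le1$ for a singular value $w$ of $W_s$. Hence $\operatorname{Tr}(C_1^{-1}K_q)=\operatorname{Tr}(\Sigma_qX^\top C_1^{-1}X)\le m\operatorname{Tr}(\Sigma_q\Sigma_0^{-1})$. Lemma A.1 gives
$$\sum_t\big[p_t(C_2)-p_t(C_1)\big]\le2c_2'd\log\Big(1+\frac{m\operatorname{Tr}(\Sigma_q\Sigma_0^{-1})}{d}\Big).$$

The two bounds add up to $2d\,\Gamma$. $\square$

***Proof of Theorem 5.1.*** Given $H_t$, the action $A_t$ is independent of $\theta_{s_t}$ and has the same law as $A_t^*$. Thus $\mathbb E[\theta_{s_t}^\top A_t\mid H_t]=\mathbb E[\hat\mu_t^\top A_t^*\mid H_t]$. By the Cauchy–Schwarz inequality,
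$$\mathcal{BR}(m,n)=\mathbb E\sum_t(\theta_{s_t}-\hat\mu_t)^\top A_t^*\le\Big(\mathbb E\sum_t\|\theta_{s_t}-\hat\mu_t\|^2_{\hat\Sigma_t^{-1}}\Big)^{1/2}\Big(\mathbb E\sum_t\|A_t^*\|^2_{\hat\Sigma_t}\Big)^{1/2}.$$
Given $H_t$, the $t$-th term of the first sum on the right has mean $\operatorname{Tr}(\hat\Sigma_t^{-1}\hat\Sigma_t)=d$. The $t$-th term of the second has the same conditional mean as $\|A_t\|^2_{\hat\Sigma_t}$. Proposition A.1 now gives
$$\mathcal{BR}(m,n)\le\sqrt{dmn}\,\sqrt{2d\,\Gamma}=d\sqrt{2mn}\,\sqrt\Gamma.\qquad\square$$

## B Proofs for Regret Bound of HierBayesUCB

As in [1, 3], we set aside the rounds with regret at most $\epsilon$ and divide by the gap in the remaining rounds.

***Proof of Theorem 5.2.*** Fix $t$ and write
$$\beta=\sqrt{2\log(1/\delta)},\quad w_a=\|a\|_{\hat\Sigma_t},\quad Z_a=a^\top(\theta_{s_t}-\hat\mu_t),\quad R_t=\sum_{a\in\mathcal A}(|Z_a|-\beta w_a)_+ .$$
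Suppose that $\Delta_t>\epsilon$. Then $A_t\ne A_t^*$ and $\Delta_t\ge\Delta_{\min}^\epsilon$. Using $U_t(A_t)\ge U_t(A_t^*)$, and AM–GM in the last step,
$$\begin{aligned}\Delta_t&\le(Z_{A_t^*}-\beta w_{A_t^*})+(-Z_{A_t}-\beta w_{A_t})+2\beta w_{A_t}\\&\le R_t+2\beta w_{A_t}\le R_t+\frac{\Delta_t}2+\frac{2\beta^2w_{A_t}^2}{\Delta_t}.\end{aligned}$$
Rearranging, and including the case $\Delta_t\le\epsilon$, we have in every round
$$\Delta_t\le\epsilon+2R_t+\frac{8\log(1/\delta)}{\Delta^\epsilon_{\min}}\|A_t\|^2_{\hat\Sigma_t}.\tag{2}$$

Given $H_t$, we have $Z_a\sim\mathcal N(0,w_a^2)$ with $w_a\le B\sqrt{\lambda_1(\Sigma_0+\Sigma_q)}$. A standard normal variable $N$ satisfies
$$\mathbb E(|N|-\beta)_+\le\mathbb E\big[|N|\mathbf 1\{|N|>\beta\}\big]=\sqrt{2/\pi}\,e^{-\beta^2/2}\le\delta.$$
Hence $\mathbb ER_t\le B\delta|\mathcal A|\sqrt{\lambda_1(\Sigma_0+\Sigma_q)}$. Summing (2) over $t$, applying Proposition A.1 along each trajectory, and taking expectations proves the theorem. $\square$
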